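\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{goal}[theorem]{Goal}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lit}{Lit}
\DeclareMathOperator{\rk}{rk}
\newcommand{\cH}{\mathcal H}

\title{Online Learning with an ERM Oracle:\\ Fewer than $2^m$ Mistakes and Optimal Proper Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assos, Attias, Dagan, Daskalakis and Fishelson showed that a concept class of threshold dimension $m$ can be learned online, in the realizable setting, from an oracle that returns a consistent hypothesis. Their improper learner makes $O(4^m)$ mistakes, and their randomized proper learner has regret $\widetilde O(T^{(2m+2)/(2m+3)})$. We improve both bounds with the same oracle.

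For improper learning, a short halving argument gives $O(2^m)$ mistakes. We show that this is still exponentially far from optimal: a deterministic learner makes $O((2-c)^m)$ mistakes, for an absolute constant $c>0$. For proper learning, we determine the optimal dependence on $T$ for every class of finite threshold dimension. It is $\Theta(T^{r/(r+1)})$, where $r$ is an integer rank of the class that is at most its threshold dimension and at most its Littlestone dimension. The worst case at threshold dimension $m$ is $\Theta_m(T^{m/(m+1)})$.
\end{abstract}

\section{Introduction}

When examples are independent and labeled by a member of a VC class $\cH$, it is enough to find any hypothesis that fits them. This is the realizable form of Empirical Risk Minimization (ERM). When an adversary chooses the examples one at a time, the optimal number of mistakes is the Littlestone dimension $d=\Lit(\cH)$ \cite{Lit}. The algorithm that attains it computes dimensions of subclasses, which requires far more than fitting data.

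Assos et al.~\cite{AADDF} asked what an online learner can do if fitting data is its only access to $\cH$. In terms of $d$ and the threshold dimension $m=\tr(\cH)$, their realizable theorem gives an improper learner with $\min\{O(4^m),e^{O(d)}\}$ mistakes. It also gives a randomized proper learner with regret $\widetilde O(T^{(2m+2)/(2m+3)})$ over $T$ rounds.

Later work has concentrated on $d$. Kozachinskiy and Steifer \cite{KS} proved an upper bound of $O(256^d)$ and a lower bound of $3^d$. Attias, Hanneke and Ramaswami proved exponential lower bounds for stronger oracles \cite{AHR25}, and reduced the number of oracle calls in the agnostic setting \cite{AHR26}. These results do not improve the bounds in $m$, even with Terry's inequality $d=O(m^6)$ \cite{Terry}. The $O(d\log T)$ proper regret of Chase and Mehalel \cite{CM} is for the standard model, in which the learner knows the class. To our knowledge, the two bounds of \cite{AADDF} in terms of $m$ remain the best published ones for general classes.

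\begin{goal}
With only a consistent oracle, how does the number of mistakes grow with the threshold dimension, and what is the optimal regret of a proper learner?
\end{goal}

Table~\ref{table} summarizes our answers. Theorem~\ref{thm:improper} lowers the base of the mistake bound from $4$ to a constant strictly below $2$. Theorem~\ref{thm:proper} determines the exponent of the proper regret for each individual class, and one algorithm attains it without knowing the class.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Assos et al.~\cite{AADDF} & Upper bound here & Lower bound here\\ \hline
Improper, deterministic & $O(4^m)$ & $O((2-c)^m)$ & $\Omega(2^{m/4})$\\
Proper, worst class & $\widetilde O(T^{\frac{2m+2}{2m+3}})$ & $O_m(T^{\frac m{m+1}})$ & $\Omega_m(T^{\frac m{m+1}})$\\
Proper, any class of rank $r\ge1$ & -- & $O_{\cH}(T^{\frac r{r+1}})$ & $\Omega_r(T^{\frac r{r+1}})$\\ \hline
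\end{tabular}
\caption{Realizable regret with a consistent oracle. Our upper bounds also bound the number of oracle calls. The rank $r\le\min(m,d)$ is given in Definition~\ref{def:rank}.}\label{table}
\end{table}

The first question is not fully settled. The constant $c$ from our proof is very small and we do not compute it, so the optimal base remains somewhere in $[2^{1/4},2-c]$. The learner that beats $2^m$ also takes time $2^{O(m^3)}$ per round, whereas the $O(2^m)$ learner takes $O(m)$.

Several of our tools are borrowed. The halving argument is that of Erd\H os and Szekeres \cite{ES}, and its online form is the type tree of model theory (see \cite{MS}). Extending a threshold pattern at either end appears in Hatami and Lalov \cite[Lemma~4.1]{HL}. We also use the counting argument of K\H ov\'ari, S\'os and Tur\'an \cite{KST}, dependent random choice \cite{FS}, and sleeping experts \cite{FSSW}. Profiting from any imbalance in an Erd\H os--Szekeres process is in the spirit of \cite{CGMS}. Our proper algorithm modifies that of \cite{AADDF}.

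\section{Preliminaries}

Logarithms are to base $2$ unless written $\ln$, and $[n]=\{1,\dots,n\}$.

\paragraph{The model.}
Points are labeled by an unknown target $h^\star\in\cH\subseteq\{0,1\}^{\mathcal X}$. A hypothesis \emph{errs} on $x$ if it differs from $h^\star$ there, and is \emph{correct} on $x$ otherwise. The learner may give any set of previously observed labeled examples to the \emph{consistent oracle}, which returns an arbitrary $h\in\cH$ that is correct on them. The learner may evaluate returned hypotheses on observed points, and has no other access to $\cH$.

An \emph{improper} learner sees a point, predicts its label, and then sees the label. A \emph{proper} learner chooses a distribution over hypotheses returned by the oracle before seeing the point. Its loss is the probability, under this distribution, of erring on the point. Its regret is its total loss.

\paragraph{Ladders and staircases.}
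The \emph{threshold dimension} $\tr(\cH)$ is the largest $\ell$ for which there are $f_1,\dots,f_\ell\in\cH$ and points $z_1,\dots,z_\ell$ with
\[
f_i(z_j)=1\iff i\le j .
\]
A \emph{ladder} of length $\ell\ge0$ is such a pattern together with a further hypothesis $f_{\ell+1}\in\cH$ that is $0$ on every $z_j$. A single hypothesis is a ladder of length $0$, and no ladder is longer than $\tr(\cH)$.

For $b\in\{0,1\}$, a \emph{$b$-staircase} of length $s$ consists of $g_1,\dots,g_s\in\cH$ and points $w_1,\dots,w_s$, all of label $1-b$, such that $g_i(w_j)=b\iff i\le j$. Deleting a point and the hypothesis of the same index from a ladder or a staircase leaves a shorter one.

\begin{lemma}[Gluing]\label{lem:glue}
Take a $b$-staircase of length $s$ and a ladder of length $\ell$. Suppose that every $g_i$ equals $b$ on all points of the ladder, and that every hypothesis of the ladder is correct on all $w_j$. Then together they form a ladder of length $\ell+s$. In particular, no staircase is longer than $\tr(\cH)$.
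\end{lemma}
\begin{proof}
If $b=1$, use the orders $g_1,\dots,g_s,f_1,\dots,f_{\ell+1}$ and $w_1,\dots,w_s,z_1,\dots,z_\ell$. If $b=0$, use $f_1,\dots,f_{\ell+1},g_s,\dots,g_1$ and $z_1,\dots,z_\ell,w_s,\dots,w_1$. For the last claim, glue onto the ladder $(h^\star)$.
\end{proof}

\section{Improper online learning}

\begin{theorem}[Improper]\label{thm:improper}
There are absolute constants $c>0$ and $m_0$ such that the following holds. If $m\ge m_0$ and $\tr(\cH)\le m$, then Algorithm~\ref{alg:improper} makes at most $(2-c)^m$ mistakes on every realizable stream. It calls the consistent oracle once at the start and once after each mistake.
\end{theorem}

For comparison we record two simpler bounds, proved in Appendix~\ref{app}. The first also covers $m<m_0$.

\begin{proposition}\label{prop:tree}
There is a deterministic learner that makes at most $2^{\tr(\cH)+1}-2$ mistakes and evaluates at most $\tr(\cH)+1$ hypotheses per round.
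\end{proposition}

\begin{proposition}\label{prop:lower}
Every deterministic learner can be forced to make at least $2^{m/4}-2$ mistakes on some class with $\tr(\cH)\le m$.
\end{proposition}

\subsection{Algorithm}

The learner ensures that no simple rule, built from hypotheses it already holds, predicts the labels of a long run of its mistakes. A \emph{test} on $h_1,\dots,h_u$ is a property of a point $x$ that is the conjunction of
\begin{itemize}
\item one condition $h_{i_1}(x)+\dots+h_{i_{m^2}}(x)\ge j$, where $j\in\{0,\dots,m^2\}$, and
\item at most $4m$ conditions of the form $h_i(x)=b$.
\end{itemize}
All indices lie in $[u]$ and may repeat. The number of conditions of the second kind is the \emph{width} of the test. The first condition is vacuous when $j=0$.

\begin{algorithm}[H]
\caption{\texttt{Balanced Mistakes}}\label{alg:improper}
\textbf{Parameter:} $m$. \quad \textbf{Subroutine:} the consistent oracle.

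\textbf{For} $t=1,2,\dots$:
\begin{enumerate}
\item Call the oracle on $(x_1,y_1),\dots,(x_{t-1},y_{t-1})$ to obtain $h_t$.
\item For every test $\phi$ on $h_1,\dots,h_t$ and every label $y$, add an expert $(t,\phi,y)$ of weight $1$.
\item On each arriving point, every expert $(u,\phi,y)$ whose test holds votes for $y$. Predict the weighted majority, with ties going to $0$. Continue until a mistake occurs, and call that example $(x_t,y_t)$.
\item Double the weight of each expert that voted for $y_t$ on $x_t$. Set to zero the weight of each expert that voted for $1-y_t$.
\end{enumerate}
\end{algorithm}

\subsection{Proof}

The halving argument builds a ladder one step at a time, and each step costs half of the remaining examples. If there are nearly $2^m$ mistakes, no such process can afford many steps that cost much less than half. This forces the values of the hypotheses on the mistakes to behave in several ways like random bits.

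We then place a staircase of length $s$ at each end of the run. The early one leaves a $2^{-s}$ fraction of the examples available, and the late one leaves a $2^{-s}$ fraction of the hypotheses. The surviving hypotheses and examples still alternate in time about $2^{m-s}$ times. We have thus obtained $2s$ steps for the price of $s$, and the resulting ladder is too long.

\paragraph{Notation.}
Consider the first $n\le2^m$ mistakes of a run. We call $i\in[n+1]$ a \emph{row} and identify it with $h_i$. We call $t\in[n]$ a \emph{column} and identify it with $x_t$. Row $i$ is correct on column $t$ whenever $i>t$. Throughout, $m$ is sufficiently large in terms of the constants that have been fixed.

For sets $F$ of rows and $X$ of columns, let $\rho(F,X)$ be the average of $h_i(x_t)$ over $F\times X$. We omit braces for singletons. We use the following averaging fact, and its versions with rows and columns, or zeros and ones, exchanged:
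\begin{equation}\label{eq:avg}
\rho(F,X)>\tfrac12+\delta\quad\Longrightarrow\quad
\rho(f,X)\ge\tfrac12+\tfrac\delta2\ \text{ for at least $\delta|F|$ rows $f\in F$.}
\end{equation}

A \emph{cell} is a set of the form $\{t\in[u,v]:\phi(x_t)\text{ holds}\}$, where $\phi$ is a test on $h_1,\dots,h_u$. Its width is that of $\phi$. For a nonempty cell $P$, let $\tau(P)\le m$ be the greatest length of a ladder with columns in $P$ and rows in $[\min P,n+1]$.

A set of rows $F=\{f_1<\dots<f_N\}\subseteq[n]$ is \emph{interlaced} with $P$ if $f_1\ge\min P$ and each interval $[f_j,f_{j+1})$ contains a column of $P$. This property passes to subsets of $F$. Every nonempty subset of $[n]$ is interlaced with the cell $[n]$, and $P$, read as a set of rows, is interlaced with itself.

The next lemma is the only use of the prediction rule. Put $Q=m^4$.

\begin{lemma}\label{lem:labels}
A cell with at least $Q$ columns contains both labels. Hence a cell $P$ has at least $\lfloor|P|/Q\rfloor$ columns of each label.
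\end{lemma}
\begin{proof}
On a mistake, the weight set to zero is at least the weight that is doubled. So the total weight never exceeds the number of experts created, which is at most
\[
2n(m^2+1)n^{m^2}(2n+1)^{4m}<2^Q .
\]
If the cell $P$ given by $u,v,\phi$ has only the label $y$, then the expert $(u,\phi,y)$ has weight $2^{|P|}$ after mistake $v$. Thus $|P|<Q$. For the second claim, any $Q$ consecutive columns of a cell form a cell.
\end{proof}

\paragraph{The halving argument.}

\begin{lemma}\label{lem:peel}
Let $P$ be a nonempty cell of width at most $2m$.
\begin{enumerate}
\item[(a)] $|P|\le9m^5\,2^{\tau(P)}$.
\item[(b)] For every $\epsilon>0$ there is $\beta=\beta(\epsilon)>0$ with the following property. If $F$ is interlaced with $P$ and $|F|\ge2^{\epsilon m}$, then for each $b$ there is a $b$-staircase of length $\lfloor\beta m\rfloor$ with rows in $F$ and columns in $P\cap[1,\max F)$.
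\end{enumerate}
\end{lemma}
\begin{proof}
Given an interlaced set $F$, make a list of $|F|-1$ pairs $(f_j,c_j)$ with $c_j\in P\cap[f_j,f_{j+1})$. We repeat the following step.

Let $f$ be the first row in the list. Choose a bit $b'$ and keep only the pairs with $h_f(x_{c_j})=b'$. Suppose at least $Q$ pairs are kept, and let $v$ be the column of the $Q$th. By Lemma~\ref{lem:labels}, the cell $\{t\in P\cap[f,v]:h_f(x_t)=b'\}$ contains a column $t$ of label $1-b'$. Record $(f,t,b')$, discard the first $Q$ pairs, and replace $P$ by $\{t'\in P:t'>v,\ h_f(x_{t'})=b'\}$.

The recorded triples $(f^a,t^a,b^a)$ satisfy $f^1\le t^1<f^2\le t^2<\cdots$. Row $f^a$ equals $b^a$ on $t^a$ and on all later recorded columns, and $t^a$ has label $1-b^a$. So the triples with bit $b$ form a $b$-staircase. Also, all the triples can be glued onto $(h_{n+1})$ one at a time, from last to first. Hence at most $\tau(P)\le m$ steps can be made, where $P$ is the original cell. The cells needed for $m+1$ steps have width at most $3m+1\le 4m$, so the limit on widths never stops the process.

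Suppose the choice of bit in step $a$ keeps at least a fraction $\theta_a$ of the list. If it keeps at least $mQ$ pairs, then discarding $Q$ leaves at least a fraction $1-1/m$ of them. Since $(1-1/m)^m\ge1/4$, the first $j\le m+1$ steps can be made whenever
\begin{equation}\label{eq:go}
(|F|-1)\,\theta_1\cdots\theta_j\ge4mQ .
\end{equation}

For (a), take $F=P$ and always choose a majority bit. Step $\tau(P)+1$ is impossible, so $|P|-1<4mQ\,2^{\tau(P)+1}$.

For (b), choose $\theta\in(0,1/2]$ with $1-\theta\ge2^{-\epsilon/3}$, and then $\beta>0$ with $\theta^\beta\ge2^{-\epsilon/3}$. Choose the bit $b$ if it keeps at least a fraction $\theta$, and choose $1-b$ otherwise. Up to and including the $\lfloor\beta m\rfloor$th use of $b$, the product of fractions in \eqref{eq:go} is at least $\theta^{\beta m}(1-\theta)^{m+1}\ge2^{-2\epsilon m/3-1}$, so \eqref{eq:go} holds. As $m+1$ steps are impossible, $b$ is used $\lfloor\beta m\rfloor$ times.
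\end{proof}

\paragraph{Most columns split a set of rows evenly.}
We first recall the counting argument of \cite{KST}.

\begin{lemma}\label{lem:kst}
Suppose each of $L$ subsets of a finite set $D$ has size at least $(\frac12+2\alpha)|D|$, and let $\ell=\lfloor\alpha L\rfloor\ge1$. Then some $\ell$ of them have at least $(\frac12+\alpha)^\ell|D|$ elements in common.
\end{lemma}
\begin{proof}
Choose $\ell$ of the subsets at random. An element that lies in $j$ subsets lies in all the chosen ones with probability $\binom j\ell/\binom L\ell\ge(\max\{j-\ell,0\}/L)^\ell$. This bound is convex and nondecreasing in $j$, and the mean of $j$ is at least $(\frac12+2\alpha)L$. Apply Jensen's inequality.
\end{proof}

\begin{lemma}[Biased columns]\label{lem:cols}
For all $\epsilon,\delta>0$ there is $\gamma>0$ with the following property. Let $P$ be a cell of width at most $m$, and let $F$ be interlaced with $P$, with $|F|\ge2^{\epsilon m}$. Then at most $2^{\tau(P)-\gamma m}$ columns $t\in P$ satisfy both $t>\max F$ and $|\rho(F,t)-\frac12|>\delta$.
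\end{lemma}
\begin{proof}
Fix $b$. Let $D$ be the set of such columns on which most of $F$ equals $b$, and assume $D\ne\emptyset$. By \eqref{eq:avg}, at least $\delta|F|\ge2^{\epsilon m/2}$ rows of $F$ each equal $b$ on at least a fraction $\frac12+\frac\delta2$ of $D$. By Lemma~\ref{lem:peel}(b), some $L=\lfloor\beta(\epsilon/2)m\rfloor$ of these rows form a $b$-staircase with columns in $P\cap[1,\max F)$.

Lemma~\ref{lem:kst} with $\alpha=\delta/4$ selects $\ell=\lfloor\alpha L\rfloor$ rows of this staircase that all equal $b$ on at least $(\frac12+\alpha)^\ell|D|$ columns of $D$. Let $P'$ be the set of columns of $P$ after $\max F$ on which these $\ell$ rows all equal $b$. It is a nonempty cell of width at most $2m$. The shortened staircase can be glued onto any ladder counted by $\tau(P')$, so $\tau(P')\le\tau(P)-\ell$. Lemma~\ref{lem:peel}(a) now gives
\[
|D|\le(\tfrac12+\alpha)^{-\ell}|P'|\le9m^5(1+2\alpha)^{-\ell}\,2^{\tau(P)} .
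\]
Since $\ell$ is linear in $m$, summing over $b$ proves the lemma.
\end{proof}

\begin{lemma}[Random columns]\label{lem:random}
For every $\epsilon>0$ there is $\gamma>0$ with the following property. Let $P$ be a cell of width at most $m$, and let $F$ be interlaced with $P$, with $|F|\ge2^{s+2\epsilon m}$ for an integer $s\ge1$. Let $J\subseteq P$ be a nonempty set of at least $2^{\tau(P)-\gamma m}$ columns, all after $\max F$. Draw $t_1,\dots,t_s$ independently and uniformly from $J$. With probability at least $0.99$, for every $a\in[s]$ at least $2^{-s-\epsilon m}|F|$ rows $f\in F$ satisfy
\[
h_f(x_{t_j})=1\iff a\le j\qquad\text{for all }j\in[s].
\]
If all of $J$ has label $0$, then on this event $t_1,\dots,t_s$ are the columns of a $1$-staircase with rows in $F$.
\end{lemma}
\begin{proof}
Define $\delta$ by $1-2\delta=2^{-\epsilon}$, and let $2\gamma$ be the constant of Lemma~\ref{lem:cols} for $\epsilon,\delta$. Note that $s\le m$, since $|F|\le2^m$.

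Fix $a$, reveal the columns in order, and track the set of rows that match the required pattern so far. While each column splits this set within $\delta$ of evenly, its size stays at least $(\frac12-\delta)^s|F|\ge2^{-s-\epsilon m}|F|\ge2^{\epsilon m}$. So the next column fails to do so with probability at most $2^{\tau(P)-2\gamma m}/|J|\le2^{-\gamma m}$. Over all $a$ and all steps, the failure probability is at most $m^22^{-\gamma m}$.
\end{proof}

\paragraph{A run with nearly $2^m$ mistakes.}
Suppose Theorem~\ref{thm:improper} is false. Then, along a sequence $m\to\infty$, there are runs with at least $2^{m-o(m)}$ mistakes. Truncate them so that $n=2^{m-o(m)}$, $n\le2^m$ and $5$ divides $n$. All $o(\cdot)$ terms below refer to this sequence.

Split $[n]$ into equal intervals $I_1<\dots<I_5$, and let $I_j^0$ be the set of columns of label $0$ in $I_j$. By Lemma~\ref{lem:labels}, $|I_j^0|=2^{m-o(m)}$. So for every fixed $\epsilon$, the set $J=I_j^0$ is large enough for Lemma~\ref{lem:random} with $P=[n]$. In such a run the rows are rarely biased either.

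\begin{lemma}[Biased rows]\label{lem:rows}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $\gamma_0\in(0,1]$ such that, for every $X\subseteq I_2$ with $|X|\ge2^{(1-\gamma_0/2)m}$, at most $2^{m/2+1}$ rows $f\in I_1$ have $\rho(f,X)\notin[\frac18,\frac78]$.
\item[(b)] For all $\epsilon,\delta>0$ there is $\gamma>0$ such that, for every $X\subseteq I_3$ with $|X|\ge2^{\epsilon m}$, at most $2^{-\gamma m}|I_1|$ rows $f\in I_1$ have $\rho(f,X)>\frac12+\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\gamma_0\le1$ be a constant from Lemma~\ref{lem:cols} for $\epsilon=\frac12$ and $\delta=\frac14$. Let $G$ be the set of rows in $I_1$ with $\rho(f,X)>\frac78$. If $|G|\ge2^{m/2}$, then by Markov's inequality at least half of the columns of $X$ have $\rho(G,t)>\frac34$. This contradicts Lemma~\ref{lem:cols} with $P=[n]$. Densities below $\frac18$ are symmetric.

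(b) Let $G$ be the set of rows in question, and assume $G\neq\emptyset$. By \eqref{eq:avg}, at least $\delta|X|$ columns of $X$ have $\rho(G,t)\ge\frac12+\frac\delta2$. By Hoeffding's inequality and a union bound over the $n\le2^m$ columns, there is a list of $m^2$ rows of $G$ whose average on every column $t$ is within $\delta/8$ of $\rho(G,t)$.

Let $C$ be the set of columns of $I_3$ on which this average is at least $\frac12+\frac{3\delta}8$. It is a cell of width $0$ with $|C|\ge\delta|X|$, and each $t\in C$ has $\rho(G,t)\ge\frac12+\frac\delta4$. By Lemma~\ref{lem:peel}(a), there is a ladder of length $L\ge\epsilon m/2$ with columns in $C$ and rows after $I_2$. Apply Lemma~\ref{lem:kst} with $\alpha=\delta/8$. It shortens this ladder to length $\ell=\lfloor\alpha L\rfloor$ and gives a set $G'\subseteq G$ of at least $(\frac12+\alpha)^\ell|G|$ rows that equal $1$ on all its columns.

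For any fixed $\epsilon'>0$, Lemma~\ref{lem:random} with $J=I_2^0$ gives a possibly empty $1$-staircase with rows in $G'$, columns in $I_2$, and length at least $\log|G'|-2\epsilon'm-1$. It glues onto the ladder, so $\ell+\log|G'|-2\epsilon'm-1\le m$. Therefore
\[
\log|G|\le m+2\epsilon'm+1-\ell\log(1+2\alpha).
\]
Here $\ell\ge\alpha\epsilon m/2-1$. Taking $\epsilon'$ small in terms of $\epsilon$ and $\delta$, and using $|I_1|=2^{m-o(m)}$, proves the claim.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:improper}.}
We construct a ladder longer than $m$. Fix constants in the following order.
\begin{itemize}
\item Let $\sigma=\gamma_0/10$ and $s=\lfloor\sigma m\rfloor$.
\item Let $\gamma_1$ be the constant of Lemma~\ref{lem:random} for $\epsilon=\sigma/8$. Put $\eta=\min\{\gamma_1,\sigma/8\}/8$, and define $\delta$ by $1-2\delta=2^{-\eta}$. Then $1+2\delta\le2^\eta$.
\item Let $\gamma_2\le1$ be a constant from Lemma~\ref{lem:rows}(b) for $\epsilon=\eta$ and this $\delta$. Put $\xi=\eta\gamma_2/4$.
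\end{itemize}
Cut $I_3$ into consecutive \emph{windows} of length $\lceil2^{s+2\eta m}\rceil$, ignoring the remainder.

\medskip\noindent\emph{Step 1: the late staircase.}
For a sequence $B\in(I_5^0)^s$, let $\Gamma(B)$ be the set of rows that equal $1$ on all of $B$, and let $F_B=\Gamma(B)\cap I_1$. Call $B$ \emph{good} if
\begin{enumerate}
\item[(i)] it is the column sequence of a $1$-staircase with rows in $I_4$;
\item[(ii)] $|F_B|\ge2^{-s-\xi m}|I_1|$;
\item[(iii)] $\Gamma(B)$ meets at least half of the windows.
\end{enumerate}
Let $B$ be uniform. Apply Lemma~\ref{lem:random} to $I_4$ and $I_1$ with $\epsilon=\xi$, and to each window with $\epsilon=\eta$. Conditions (i) and (ii) each fail with probability at most $0.01$. By Markov's inequality, (iii) fails with probability at most $0.02$. So at least half of all sequences are good.

\medskip\noindent\emph{Step 2: the early staircase.}
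Draw $B$ uniformly among the good sequences. Then draw $A=(a_1,\dots,a_s)$ uniformly from $F_B^{\,s}$. Call $A$ \emph{usable} if it is the row sequence of a $1$-staircase with columns in $I_2^0$.

Fix $B$ and $j\in[s]$. Reveal $a_1,a_2,\dots$ in order, and track the columns $t\in I_2^0$ that satisfy $h_{a_i}(x_t)=1\iff i\le j$ so far. While each row keeps at least an eighth of this set, its size is at least $8^{-s}|I_2^0|\ge2^{(1-\gamma_0/2)m}$. By Lemma~\ref{lem:rows}(a) and a union bound over $j$ and the steps,
\begin{equation}\label{eq:usable}
\Pr[A\text{ is not usable}]\le s^2\,\frac{2^{m/2+1}}{2^{-s-\xi m}|I_1|}\le2^{-m/3}.
\end{equation}

Let $P_A$ be the set of columns after $I_2$ on which all rows of $A$ equal $1$. It is a cell of width $s$ that contains $B$. If $A$ is usable, then Lemmas~\ref{lem:glue} and~\ref{lem:peel}(a) give
\begin{equation}\label{eq:small}
\tau(P_A)\le m-s\qquad\text{and}\qquad|P_A|\le2^{m-s+o(m)}.
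\end{equation}

\medskip\noindent\emph{Step 3: $P_A$ has few columns in each window.}
Call $A$ \emph{crowded} if some window contains more than $2^{5\eta m}$ columns of $P_A$. We first bound the fraction of crowded sequences in all of $I_1^s$.

Let $A$ be uniform in $I_1^s$ and fix a window $W$. Let $X_i$ be the set of columns of $W$ on which $a_1,\dots,a_i$ equal $1$. Call step $i$ \emph{slow} if $|X_{i-1}|\ge2^{\eta m}$ and $\rho(a_i,X_{i-1})>\frac12+\delta$. Given the past, a step is slow with probability at most $2^{-\gamma_2m}$. If $|X_s|>2^{5\eta m}$, then at least $\eta m$ steps are slow, since otherwise
\[
|X_s|\le2^{s+2\eta m+1}(\tfrac12+\delta)^{s-\eta m}\le2^{4\eta m+1}.
\]
A union bound over windows and sets of steps shows that the fraction of crowded sequences is at most $n2^s2^{-\eta\gamma_2m^2}$.

Now return to the distribution of Step 2. A given usable sequence $A$ can be drawn only if all columns of $B$ lie in $P_A$. By (ii) and \eqref{eq:small}, its probability is at most
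\[
2\left(\frac{|P_A|}{|I_5^0|}\right)^{s}\bigl(2^{-s-\xi m}|I_1|\bigr)^{-s}
\le2^{\xi ms+o(m^2)}|I_1|^{-s}\le2^{2\xi m^2}|I_1|^{-s}.
\]
Since $2\xi=\eta\gamma_2/2$, we obtain
\begin{equation}\label{eq:crowded}
\Pr[A\text{ is usable and crowded}]\le n2^s2^{-\eta\gamma_2m^2/2}\le2^{-m}.
\end{equation}

\medskip\noindent\emph{Step 4: many windows meet both $\Gamma(B)$ and $P_A$.}
Let $U_B$ be the union of the windows that meet $\Gamma(B)$. By (iii), $|U_B|\ge n/11$. By Lemma~\ref{lem:cols} with $P=[n]$ and $F=F_B$, at least $n/12$ columns $t\in U_B$ have $\rho(F_B,t)\ge\frac12-\delta$. Hence
\[
\mathbb E\,|P_A\cap U_B|\ge\frac n{12}(\tfrac12-\delta)^s\ge\frac n{12}\,2^{-s-\eta m}.
\]
The events in \eqref{eq:usable} and \eqref{eq:crowded} contribute at most $2n2^{-m/3}$ to this expectation, which is negligible because $s+\eta m\le m/5$. We can therefore fix a good $B$ and a usable, uncrowded $A\in F_B^{\,s}$ with $|P_A\cap U_B|\ge2^{m-s-2\eta m}$. It follows that there are
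\[
R\ge2^{m-s-7\eta m}
\]
windows $W_1<\dots<W_R$, each containing a row of $\Gamma(B)$ and a column of $P_A$.

\medskip\noindent\emph{Step 5: the middle staircase.}
Let $F$ contain one row of $\Gamma(B)$ from each $W_j$ with $j$ even and $j\le R/2$. The columns in the odd windows show that $F$ is interlaced with $P_A$. Let $J$ be the set of columns of label $0$ in $P_A\cap I_3$ after $\max F$. Then $|F|\ge\lfloor R/4\rfloor$, and $|J|\ge\lfloor R/(2Q)\rfloor$ by Lemma~\ref{lem:labels}. Both numbers are at least $2^{m-s-8\eta m}$. By the choice of $\eta$ and by \eqref{eq:small},
\[
|F|\ge2^{m-s-\sigma m/8}\qquad\text{and}\qquad|J|\ge2^{\tau(P_A)-\gamma_1m}.
\]
Lemma~\ref{lem:random}, applied in the cell $P_A$ with $\epsilon=\sigma/8$, gives a $1$-staircase of length $\ell=\lfloor m-s-3\sigma m/8\rfloor$ with rows in $F$ and columns in $J$.

Glue the late, middle and early staircases onto $(h_{n+1})$, in this order. The rows of the middle one equal $1$ on $B$, and the rows of $A$ equal $1$ on $B$ and on $J$. At each stage, all rows already present come after the columns being added, so they are correct on those columns. Lemma~\ref{lem:glue} thus yields a ladder of length
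\[
2s+\ell\ge m+\tfrac58\sigma m-2>m .
\]
This contradicts $\tr(\cH)\le m$. \qed

\section{Proper online learning}

For words $v,\lambda$ over $[q]$, say that $v$ is \emph{left of} $\lambda$ if they differ at some common position and $v$ has the smaller letter at the first such position.

\begin{definition}[Rank]\label{def:rank}
Let $q\ge2$ and $k\ge1$. A \emph{$(q,k)$-tree} in $\cH$ consists of a target $h^\star\in\cH$, a hypothesis $h_\lambda\in\cH$ for each leaf $\lambda\in[q]^k$, and a point $x_v$ for each nonempty word $v$ of length at most $k$, such that
\begin{itemize}
\item $h_\lambda$ errs on $x_v$ if $v$ is a prefix of $\lambda$ (including $v=\lambda$), and
\item $h_\lambda$ is correct on $x_v$ if $v$ is left of $\lambda$.
\end{itemize}
The \emph{rank} $\rk(\cH)$ is the supremum of those $k$ for which $\cH$ has a $(q,k)$-tree for every $q$. It is $0$ if there is no such $k$.
\end{definition}

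Ranks defined by arbitrarily wide branching go back to Shelah; compare Bhaskar's thicket density \cite{Bha}. We do not use that theory.

\begin{theorem}[Proper]\label{thm:proper}
Let $m=\tr(\cH)<\infty$ and $r=\rk(\cH)$.
\begin{enumerate}
\item[(a)] $r\le\min\{m,\Lit(\cH)\}$. For every $m\ge1$, some class has $r=m$.
\item[(b)] The regret of Algorithm~\ref{alg:proper} and its number of oracle calls are at most $C_{\cH}T^{r/(r+1)}$, where $C_{\cH}$ depends only on $\cH$. They are also at most $C_mT^{m/(m+1)}$, where $C_m$ depends only on $m$.
\item[(c)] If $r\ge1$, then for every $T$ and every proper learner there are a consistent oracle for $\cH$ and a realizable stream on which the expected regret is at least $T^{r/(r+1)}/(6r)$.
\end{enumerate}
\end{theorem}

\subsection{Algorithm}

As in \cite{AADDF}, the learner alternates between enlarging a pool and running lazy multiplicative weights on it. There are three changes. A phase ends after a fixed amount of loss, a phase adds as many hypotheses as that amount, and the threshold for updating rises over time.

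\begin{algorithm}[H]
\caption{\texttt{Proper Learning with Loss Budgets}}\label{alg:proper}
\textbf{Parameters:} the horizon $T\ge2$ and $K=\lceil4\ln T\rceil$. \quad \textbf{Subroutine:} the consistent oracle.

Start with an empty pool. \textbf{For} phase $j=1,2,\dots$:
\begin{enumerate}
\item Repeat $K$ times: call the oracle on all examples seen, add its answer to the pool, and play that answer until it errs.
\item Give each hypothesis in the pool weight $1$, and play the normalized weights. \emph{Mark} a round if its loss is at least $\epsilon_j=jK/T$. After a marked round, halve the weight of every hypothesis that erred. End the phase when the losses of its marked rounds total at least $K$.
\end{enumerate}
\end{algorithm}

\subsection{Proof}

\paragraph{Bounds on the rank.}
A $(2,k)$-tree gives a shattered Littlestone tree of depth $k$: place the point $x_{v1}$ at each internal node $v$. Hence $r\le\Lit(\cH)$. The next lemma gives $r\le m$. It avoids the factor $2$ that \cite{AADDF} loses in passing from $\cH$ to $\cH\oplus h^\star$.

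\begin{lemma}\label{lem:rank}
For every $m$ there is $q(m)$ such that no class with $\tr(\cH)\le m$ has a $(q(m),m+1)$-tree.
\end{lemma}
\begin{proof}
Put $k=m+1$ and take a $(q,k)$-tree. For $e\in[q]$ and $j\in[k]$, let $z^e_j$ be the point of the word $e1^{k-j}$. Let $f^e_1$ be the hypothesis of the leaf $e1^{k-1}$, and for $2\le i\le k$ let $f^e_i$ be that of $e1^{k-i}21^{i-2}$. Then $f_i^e$ errs on $z_j^e$ exactly when $i\le j$, and $f_i^{e'}$ is correct on $z_j^e$ whenever $e'>e$.

Color each pair $e<e'$ by the labels of $z^e_1,\dots,z^e_k$ together with the set $\{(i,j):f^e_i\text{ errs on }z^{e'}_j\}$. There are at most $2^{k+k^2}$ colors. By Ramsey's theorem, if $q$ is large in terms of $m$, there are $e_1<\dots<e_{2k+1}$ all of whose pairs have the same color. The first $2k$ of them have the same label vector.

Suppose the common set of errors contains a pair $(i,j)$. Then the hypotheses $f_i^{e_1},f_i^{e_3},\dots,f_i^{e_{2k-1}}$ and the points $z_j^{e_2},z_j^{e_4},\dots,z_j^{e_{2k}}$ form a staircase of length $k>m$, which is impossible.

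So the set is empty. The indices of label $1$ give a $0$-staircase in copy $e_2$, which we glue onto $(h^\star)$. The indices of label $0$ give a $1$-staircase in copy $e_1$. Its hypotheses are correct on the points just used, so they equal $1$ there, and it can be glued on too. The resulting ladder has length $k>m$, again a contradiction.
\end{proof}

For equality, take as points the nonempty words over $\mathbb N$ of length at most $m$. Take as hypotheses the zero function and, for each $\lambda\in\mathbb N^m$, the indicator of the prefixes of $\lambda$. This class has $(q,m)$-trees for all $q$. Each hypothesis has at most $m$ ones, so the threshold dimension is at most $m$. This proves (a).

\paragraph{The upper bound.}

\begin{lemma}\label{lem:mw}
If phase $j$ is completed, every hypothesis in its pool errs on at least a fraction $\epsilon_j/8$ of its marked rounds.
\end{lemma}
\begin{proof}
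Each hypothesis in the pool was played for at least one round, so the pool has size $jK\le T$ and $\epsilon_j\le1$. A marked round with loss $p$ multiplies the total weight by $1-p/2$. So the final total weight is at most $Te^{-K/2}\le e^{-K/4}$, and every hypothesis was halved at least $K/4$ times. There are at most $K/\epsilon_j+1\le2K/\epsilon_j$ marked rounds.
\end{proof}

Suppose $J$ phases are completed, and put $N=JK$. In each phase, step 1 costs at most $K$ and the marked rounds cost at most $K+1$. All other rounds of the run together cost at most $T\epsilon_{J+1}=N+K$. So the regret is at most $4(N+K)$, and there are at most $N+K$ oracle calls. It remains to bound $N$, and we may assume $J\ge1$.

Choose $q$ such that $\cH$ has no $(q,r+1)$-tree. Call phase $j$ \emph{late} if $J/2<j\le J$, and put $\epsilon=\min\{N/(2T),1/K\}$. Late phases have $\epsilon_j\ge\epsilon$, and together they add at least $N/2$ hypotheses. These are distinct, since each errs on a point on which all later ones are correct.

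\begin{lemma}\label{lem:extract}
Let $N_k=q(10q/\epsilon)^{k-1}$. Every set $G$ of at least $N_k$ hypotheses added in late phases contains the leaf hypotheses of a $(q,k)$-tree. The tree has the true target, and its points are all observed by the end of the last phase that contributes to $G$.
\end{lemma}
\begin{proof}
For $k=1$, take $q$ members of $G$ in order of arrival, each with the point on which it erred in step 1.

Now suppose $|G|\ge N_{k+1}$. Since $K\le1/\epsilon$, we have $N_{k+1}\ge q(8N_k/\epsilon+K)$. A phase contributes at most $K$ members. So, scanning the phases in order, we find groups $G_1,\dots,G_q\subseteq G$ of size at least $8N_k/\epsilon$ that come from disjoint, successive intervals of phases.

Apply Lemma~\ref{lem:mw} to the last phase of $G_e$. By averaging, it has a marked point $x_e$ on which at least $\epsilon|G_e|/8\ge N_k$ members of $G_e$ err. By induction, those members give a $(q,k)$-tree, which we place below the letter $e$. Members of later groups were obtained after this phase ended, so they are correct on $x_e$ and on all points of this subtree. This gives a $(q,k+1)$-tree.
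\end{proof}

It follows that $N/2<q(10q/\epsilon)^r$. Substituting the two possible values of $\epsilon$ gives
\[
N\le\max\bigl\{20q\,T^{r/(r+1)},\ 2q(10qK)^r\bigr\}.
\]
For $r\ge1$, this and $K=O(\log T)$ prove the first bound of (b), with a constant that depends only on $q$ and $r$.

For $r=0$, fewer than $q$ hypotheses ever err in step 1, as otherwise they form a $(q,1)$-tree. If $K\ge q$, the algorithm therefore never leaves step 1 of the first phase. If $K<q$, then $T\le e^{q/4}$. In both cases the regret and the number of calls are bounded in terms of $q$.

The argument used only the absence of a $(q,r+1)$-tree. Repeating it with $m$ and $q(m)$ in place of $r$ and $q$ gives the second bound of (b).

\paragraph{The lower bound.}
Let $q=\lceil2T^{1/(r+1)}\rceil$ and fix a $(q,r)$-tree. Its target labels the stream. The oracle returns the hypothesis of the leftmost leaf consistent with the query, or $h^\star$ if there is none.

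The adversary keeps a pointer $\lambda$, initially at the second leaf from the left. The nonempty prefixes of $\lambda$ have, in total, between $1$ and $r(q-1)$ left siblings. In each round the adversary fills $rq$ slots. One holds $\lambda$, and the others hold these siblings, each at least once. It draws a uniform slot and presents the point of the word in it. If that word is $\lambda$, the pointer moves to the next leaf. Once the pointer passes the last leaf, the adversary presents arbitrary points.

While the pointer is at a leaf $\lambda$, all words used earlier are left of $\lambda$, so $h_\lambda$ is consistent with the past. Hence every hypothesis returned so far belongs to $\lambda$ or to a leaf left of it. Each such leaf has a prefix in some slot, so the expected loss of the round is at least $1/(rq)$.

Passing the last leaf takes $q^r-1$ moves. The expected number of moves is at most $T/(rq)\le q^r/4\le(q^r-1)/2$. By Markov's inequality, the pointer stays in the tree throughout with probability at least $1/2$. The expected regret is therefore at least
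\[
\frac T{2rq}\ge\frac{T^{r/(r+1)}}{6r}.
\]
The stream is drawn independently of the learner, so some fixed stream attains this bound. This proves (c). \qed

\appendix
\section{Deferred proofs for improper learning}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Keep a binary tree with a hypothesis $h_v$ at each node $v$. Initially there is only the root, which holds the oracle's answer on the empty sample. Given $x$, start at the root. At node $v$, compute $b=h_v(x)$. Move to the child $vb$ if it exists, and otherwise predict $b$. After a mistake, create $vb$ and store $(x,1-b)$ on the new edge. Obtain $h_{vb}$ by calling the oracle on the examples along the path to $vb$.

Consider the path to a node $v$ of depth $\ell$. If the path leaves a node $u$ by the bit $b$, then $h_u$ equals $b$ on the point of that edge and on all later points of the path. The point of that edge has label $1-b$, and all deeper hypotheses are correct on it. Applying Lemma~\ref{lem:glue} from $(h_v)$ upward gives a ladder of length $\ell$. So the tree has depth at most $\tr(\cH)$, and each mistake adds a node other than the root.
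\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Erd\H os's random coloring \cite{Erd}. Let $n\ge1$ satisfy $n+1<2^{m/4}$, and fix bits $\chi(i,t)$ for $1\le i\le t\le n$. Present the points $1,\dots,n$ in order, and give point $t$ the label $y_t$ opposite to the prediction. Define $h_i(t)=\chi(i,t)$ for $i\le t$ and $h_i(t)=y_t$ for $i>t$. After $i-1$ labels have been revealed, the oracle returns $h_i$. This forces $n$ mistakes on $\cH=\{h_1,\dots,h_{n+1}\}$, with target $h_{n+1}$.

Suppose $\cH$ contains a threshold pattern of size $\ell=m+1$. Its $j$ hypotheses of largest index disagree among themselves on at least $j-1$ of its points. None of these points can be smaller than all $j$ indices. So the pattern prescribes at least $j-1$ values of $\chi$ in the row of $j$th largest index, and at least $\binom\ell2$ values in total. For uniformly random $\chi$, the probability that some choice of indices prescribes this many values and matches them all is at most $(n+1)^{2\ell}2^{-\binom\ell2}<1$. This event does not involve the labels, so one choice of $\chi$ gives $\tr(\cH)\le m$ against every learner.
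\end{proof}

\begin{thebibliography}{99}
\bibitem{AADDF} A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson. Online learning and solving infinite games with an ERM oracle. \emph{COLT}, 2023.
\bibitem{AHR25} I. Attias, S. Hanneke and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
\bibitem{AHR26} I. Attias, S. Hanneke and A. Ramaswami. Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
\bibitem{Bha} S. Bhaskar. Thicket density. \emph{J. Symbolic Logic} 86, 2021.
\bibitem{CGMS} M. Campos, S. Griffiths, R. Morris and J. Sahasrabudhe. An exponential improvement for diagonal Ramsey. arXiv:2303.09521, 2023.
\bibitem{CM} Z. Chase and I. Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.
\bibitem{Erd} P. Erd\H os. Some remarks on the theory of graphs. \emph{Bull. Amer. Math. Soc.} 53, 1947.
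\bibitem{ES} P. Erd\H os and G. Szekeres. A combinatorial problem in geometry. \emph{Compositio Math.} 2, 1935.
\bibitem{FS} J. Fox and B. Sudakov. Dependent random choice. \emph{Random Structures \& Algorithms} 38, 2011.
\bibitem{FSSW} Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.
\bibitem{HL} P. Hatami and C. Lalov. Littlestone dimension and its dual. arXiv:2611.26721, 2026.
\bibitem{KST} T. K\H ov\'ari, V. T. S\'os and P. Tur\'an. On a problem of K. Zarankiewicz. \emph{Colloq. Math.} 3, 1954.
\bibitem{KS} A. Kozachinskiy and T. Steifer. Simple online learning with consistent oracle. \emph{COLT}, 2024.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{MS} M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. \emph{Trans. Amer. Math. Soc.} 366, 2014.
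\bibitem{Terry} C. Terry. A polynomial bound on Shelah 2-rank. arXiv:2612.17912, 2026.
\end{thebibliography}

\end{document}
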